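\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\col}{col}

\title{\LARGE \bf State and neuron reduction of recurrent equilibrium networks\\ with certificate preservation and a sharp worst-case error bound}
\author{Claude}
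\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contraction and robustness of a recurrent equilibrium network (REN) with slope-restricted activations are certified by a matrix inequality. A known projection reduces the state dimension and preserves this inequality, but it gives no guarantee on the output of the reduced network. Under the same assumptions, this article removes both states and neurons, preserves the inequality, and bounds the output error a priori. A second, always feasible, matrix inequality assigns a singular value to each state and each neuron. When both networks start at matching equilibria, the $\ell_2$-gain from the input deviation to the truncation error is at most an explicit number, which lies between two and four times the sum of the distinct discarded singular values. The activation need not be odd, and biases are allowed. For every list of positive singular values and every choice of states and neurons to discard, this number is exactly the supremum of the error gain over ReLU networks. In particular, the classical twice-the-tail bound fails in general for RENs, and four is the best universal factor.
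\end{abstract}

\section{INTRODUCTION}

Neural state-space models are often trained with more states and neurons than the target hardware can evaluate in real time. If such a model is to operate in a feedback loop, its smaller replacement should keep the original stability guarantees, and its output should be provably close to the original output.

\emph{Recurrent equilibrium networks} (RENs)~\cite{revay} are a natural class for this question, because training delivers a \emph{certificate} of contraction and, if required, of an incremental integral quadratic constraint (IQC). Shakib~\cite[Theorem~2]{shakib} proved that any projection of the state that is orthogonal in the metric of this certificate preserves both properties. In~\cite{shakib}, the subspace is then selected by an iteration that targets the $h_2$-error of the linear time-invariant (LTI) part. Two problems are left open there: the analysis of the error in the output trajectories, and the reduction of the number of neurons.

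Output error bounds for related models come from two lines of work. The first reduces the LTI part and propagates its error through the nonlinear loop~\cite{besselink09,dou}. The resulting constants contain reciprocals of small-gain margins. Balancing of the LTI part has also been tested empirically on ReLU networks, with all neurons retained~\cite{fan}. The second line extends the \emph{twice-the-tail} bound of balanced truncation~\cite{enns,glover} to uncertain systems~\cite{beck}, to components described by IQCs~\cite{andersson}, and to nonlinear state-space models~\cite{chu,besselink14,kawano,redmann}. The bounds in~\cite{chu,besselink14,kawano,redmann} assume odd symmetry of the nonlinearity. ReLU does not have this symmetry, and tanh loses it when a bias moves the operating point.

This article determines what replaces the twice-the-tail bound for RENs without symmetry. The answer involves neurons that are \emph{not} removed. Depending on a parity condition, a retained neuron adds twice its own singular value to the worst-case error. For RENs that satisfy the matrix inequality of~\cite{revay}, the following results are proved.
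\begin{itemize}
\item \textbf{Joint reduction:} states and neurons can be removed together, with the same certified contraction rate and the same IQC (Theorem~\ref{thm:pres}).
\item \textbf{Output error bound:} starting from equilibrium, the gain of the truncation error is at most an explicit number $\eps$, between two and four times the sum of the distinct discarded singular values (Theorem~\ref{thm:bound}). For state reduction alone, a Riccati recursion yields singular values for which the factor is two, without semi-definite programming (Corollary~\ref{cor:alg}).
\item \textbf{Exactness:} for all positive singular values and every truncation pattern, the worst-case error gain over ReLU RENs equals $\eps$ (Theorem~\ref{thm:sharp}).
\end{itemize}

Several tools are taken from earlier work. The state projection is that of~\cite{shakib}. Singular values for the blocks of a feedback interconnection appear in~\cite{beck,andersson}. Estimating the sum and the difference of two trajectories is the usual time-domain route to the factor two~\cite{sandberg,besselink14}. The extremal networks are built on the balanced canonical form of~\cite{ober}, which also underlies equality cases of the LTI bound~\cite{reiter}. The new step is to remove singular values \emph{in pairs}, using the ordinary sum and the parallel sum~\cite{anderson} of two certificates. This covers retained non-odd neurons whose singular values lie below discarded ones, and it leads to the exact constant.

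Section~\ref{sec:prelim} collects the required facts on RENs, and Section~\ref{sec:main} states the results. Section~\ref{sec:example} gives examples that can be verified by hand, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\textbf{Notation:} The Euclidean norm is $|\cdot|$, and $|x|_P^2\coloneqq x^\top Px$ for $P\succeq0$. For a sequence $x$, $\|x\|_T^2\coloneqq\sum_{t=0}^T|x_t|^2$. Superscripts index the entries of a vector, $(x,w,u)$ is a stacked column vector, and $\one$ is the vector of ones. The column space of $V$ is $\col(V)$, and $\mathbb{D}_+$ consists of the diagonal matrices with positive diagonal. Matrices with no columns are allowed, so all states or all neurons may be removed.

\section{Recurrent equilibrium networks}\label{sec:prelim}

The model, its two stability properties, and their certificates are taken from~\cite{revay}.

\subsection{Model class}

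A REN with $n$ states and $q$ neurons is the system
\begin{equation}\label{eq:ren}
\begin{aligned}
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
&=\underbrace{\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}}_{K}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}+\beta,\\
w_t&=\sigma(v_t),
\end{aligned}
\end{equation}
with $x_t\in\RR^n$, $v_t,w_t\in\RR^q$, input $u_t\in\RR^m$, and output $y_t\in\RR^p$. The scalar activation $\sigma$ acts on each entry. The REN is \emph{well-posed} if~\eqref{eq:ren} determines a unique $v_t$ for every $(x_t,u_t)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:slope}
For all real $a\neq b$,
\[
0\le\frac{\sigma(a)-\sigma(b)}{a-b}\le1.
\]
\end{assumption}

\subsection{Contracting and robust RENs}

Below, $\Delta$ denotes the difference between two solutions.

\begin{definition}
A REN is \emph{contracting} with rate $\alpha\in(0,1)$ if there is a $c_0>0$ such that $|\Delta x_t|\le c_0\alpha^t|\Delta x_0|$ for any two solutions with a common input.\hfill$\square$
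\end{definition}

\begin{definition}
Let $Q\preceq0$, $S$, and $R=R^\top$ be given, and put $J(y,u)\coloneqq y^\top Qy+2u^\top Sy+u^\top Ru$. A REN is \emph{robust} for $(Q,S,R)$ if any two solutions, with initial states $a$ and $b$, satisfy $\sum_{t=0}^TJ(\Delta y_t,\Delta u_t)\ge-d(a,b)$ for all $T$. Here, $d\ge0$ is a fixed function with $d(a,a)=0$.\hfill$\square$
\end{definition}

\subsection{Conditions for contraction and robustness}

It is convenient to write the matrix inequalities of~\cite{revay} as quadratic forms. For arbitrary vectors $(x,w,u)$, let
\begin{equation}\label{eq:lin}
(x^+,v,y)\coloneqq K(x,w,u),
\end{equation}
and, for $P\succeq0$ and diagonal $\Lambda\succeq0$, define
\[
\LL_{P,\Lambda}(x,w,u)\coloneqq|x^+|_P^2-|x|_P^2+2w^\top\Lambda(v-w).
\]
The difference between two solutions of~\eqref{eq:ren} obeys~\eqref{eq:lin}. For such a difference, the last term is non-negative by Assumption~\ref{ass:slope}.

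\begin{theorem}[{\cite[Theorem~1]{revay}}]\label{thm:lmi}
Let $\bar\alpha\in(0,1]$, $P\succ0$, and $\Lambda\in\mathbb{D}_+$.
\begin{enumerate}
\item If, for all $(x,w)\neq0$,
\begin{equation}\label{eq:contr}
\LL_{P,\Lambda}(x,w,0)+(1-\bar\alpha^2)|x|_P^2<0,
\end{equation}
then~\eqref{eq:ren} is well-posed and contracts at a rate below $\bar\alpha$.
\item If, for all $(x,w,u)\neq0$,
\begin{equation}\label{eq:rob}
\LL_{P,\Lambda}(x,w,u)+(1-\bar\alpha^2)|x|_P^2<J(y,u),
\end{equation}
then, in addition, \eqref{eq:ren} is robust for $(Q,S,R)$.\hfill$\blacksquare$
\end{enumerate}
\end{theorem}

A pair $(P,\Lambda)$ that satisfies~\eqref{eq:contr} or~\eqref{eq:rob} is called a \emph{certificate}. Since $Q\preceq0$, \eqref{eq:rob} implies~\eqref{eq:contr}. Setting $x=0$ in~\eqref{eq:contr} gives
\begin{equation}\label{eq:Y}
Y\coloneqq2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda\succ0.
\end{equation}
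For a constant input $u_*$, \eqref{eq:contr} makes the state update a strict contraction in $|\cdot|_P$. Hence there is a unique equilibrium $(x_*,v_*,w_*,y_*)$. An arbitrary $u_*$, for example $u_*=0$, is fixed from here on.

\section{State and neuron reduction for RENs}\label{sec:main}

The aim is a REN with $\hat n\le n$ states and $\hat q\le q$ neurons that inherits the certificate and has a guaranteed output error. Section~\ref{sec:proj} defines the reduced REN. Section~\ref{sec:bound} bounds its error, and Section~\ref{sec:sharp} shows that the bound is exact in the worst case. Section~\ref{sec:alg} addresses computation.

\subsection{A robustness-preserving projection of states and neurons}\label{sec:proj}

Let $V\in\RR^{n\times\hat n}$ have full column rank and, following~\cite{shakib}, put
\begin{equation}\label{eq:W}
W^\top\coloneqq(V^\top PV)^{-1}V^\top P.
\end{equation}
Let $E\in\RR^{q\times\hat q}$ consist of the columns of $I_q$ that belong to the retained neurons, in their original order. Define $\VV\coloneqq\blkdiag(V,E,I_m)$ and $\WW\coloneqq\blkdiag(W,E,I_p)$. The \emph{reduced REN} has the form~\eqref{eq:ren}, with the same activation and
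\begin{equation}\label{eq:rom}
\hat K\coloneqq\WW^\top K\VV,\quad
\hat\beta\coloneqq\WW^\top\!\begin{bmatrix}x_*\\ v_*\\ y_*\end{bmatrix}-\hat K\!\begin{bmatrix}W^\top x_*\\ E^\top w_*\\ u_*\end{bmatrix}.
\end{equation}
Its signals carry hats. For the input $u_*$, it has the equilibrium $\hat x_*\coloneqq W^\top x_*$ with output $y_*$. If $D_{11}$ is strictly lower triangular, so is $\hat D_{11}=E^\top D_{11}E$.

\begin{theorem}\label{thm:pres}
Let $(P,\Lambda)$ satisfy~\eqref{eq:contr} or~\eqref{eq:rob}. For every $V$ and $E$ as above, the reduced REN~\eqref{eq:rom} satisfies the same condition, with unchanged $\bar\alpha$ and $(Q,S,R)$, and with the certificate $(\hat P,\hat\Lambda)\coloneqq(V^\top PV,E^\top\Lambda E)$.
\end{theorem}

\begin{proof}
Given $(\hat x,\hat w,u)\neq0$, put $x=V\hat x$ and $w=E\hat w$. Then $(x,w,u)\ne0$ and $\hat K(\hat x,\hat w,u)=(W^\top x^+,E^\top v,y)$. Since $VW^\top$ is the $P$-orthogonal projector onto $\col(V)$,
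\[
|\hat x|_{\hat P}=|x|_P,\qquad|W^\top x^+|_{\hat P}=|VW^\top x^+|_P\le|x^+|_P.
\]
Since $\Lambda$ is diagonal, $\Lambda E=E\hat\Lambda$, and so $\hat w^\top\hat\Lambda(E^\top v-\hat w)=w^\top\Lambda(v-w)$. Thus, passing to the reduced REN does not increase the left-hand sides of~\eqref{eq:contr} and~\eqref{eq:rob}, and it leaves the right-hand sides unchanged.
\end{proof}

For $E=I_q$, this is~\cite[Theorem~2]{shakib}, except that the bias there is $\WW^\top\beta$. The bias plays no role in the certificate, but it matters for accuracy. For example, removing the state of $x_{t+1}=1$, $y_t=x_t$ with the bias $\WW^\top\beta$ gives $\hat y=0$, whereas~\eqref{eq:rom} gives $\hat y=1$.

\subsection{An a priori bound on the output error}\label{sec:bound}

The bound uses a number $\rho>0$, a matrix $O\succeq0$, and a diagonal matrix $\Gamma\succeq0$ such that, for all $(x,w,u)$,
\begin{align}
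\LL_{P,\Lambda}(x,w,u)&\le\rho^2|u|^2,\label{eq:C}\\
\LL_{O,\Gamma}(x,w,0)&\le-|C_2x+D_{21}w|^2.\label{eq:O}
\end{align}
Thus $\rho^2P^{-1}$ acts as a controllability Gramian and $O$ as an observability Gramian.

These conditions do not restrict the REN. By~\eqref{eq:contr}, the form $\LL_{P,\Lambda}(x,w,0)$ is negative definite. Therefore~\eqref{eq:C} holds for all large $\rho$, by a Schur complement, and~\eqref{eq:O} holds strictly for $(O,\Gamma)=(cP,c\Lambda)$ and all large $c$. If~\eqref{eq:rob} holds with $(Q,S,R)=(-I/\gamma,0,\gamma I)$, one may take $\rho^2=c=\gamma$.

\begin{definition}
The \emph{singular values of the states}, $s_1,\dots,s_n$, are the square roots of the eigenvalues of $\rho^2P^{-1}O$. The \emph{singular value of neuron} $j$ is $s_{n+j}\coloneqq\rho\sqrt{\Gamma_{jj}/\Lambda_{jj}}$.\hfill$\square$
\end{definition}

The reduced REN is called a \emph{truncation} if $\col(V)$ is invariant under $P^{-1}O$ or, equivalently, if
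\begin{equation}\label{eq:compat}
OV=WV^\top OV.
\end{equation}
The matrix $P^{-1}O$ is self-adjoint in the inner product defined by $P$, so $\ker W^\top$ is then invariant too. The singular values that belong to $\ker W^\top$ are those of the \emph{discarded states}.

\begin{definition}\label{def:mark}
Let $\DD$ be the set of singular values of the discarded states and the discarded neurons. Let $\NN$ be the set of singular values of the retained neurons. Visit the distinct elements of $\DD\cup\NN$ in decreasing order, and \emph{mark} an element if
\begin{itemize}
\item it belongs to $\DD$, or
\item an odd number of elements has been marked so far.
\end{itemize}
With $\mu_1>\dots>\mu_N$ the marked elements, define
\begin{equation}\label{eq:eps}
\eps\coloneqq2\sum_{k=1}^N\mu_k,\qquad\tau\coloneqq\sum_{s\in\DD}s.
\end{equation}
\end{definition}

The number $\tau$ is the usual tail, with repeated values counted once. The main result can now be stated.

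\begin{theorem}\label{thm:bound}
Let the REN~\eqref{eq:ren} satisfy Assumption~\ref{ass:slope} and have a certificate $(P,\Lambda)$. Let $\rho$, $O$, $\Gamma$, and $V$ satisfy~\eqref{eq:C}--\eqref{eq:compat}, and let $E$ select any set of neurons. Then the reduced REN~\eqref{eq:rom} has the certificate of Theorem~\ref{thm:pres}, and the following statements hold.
\begin{enumerate}
\item If $x_0=x_*$ and $\hat x_0=\hat x_*$, then, for all inputs $u$ and all $T$,
\begin{equation}\label{eq:bound}
\|y-\hat y\|_T\le\eps\,\|u-u_*\|_T.
\end{equation}
For other initial states, \eqref{eq:bound} holds after adding $|x_0-x_*|_O+|V(\hat x_0-\hat x_*)|_O$ to its right-hand side.
\item The constant satisfies $2\tau\le\eps\le4\tau$. If no element of $\NN$ is smaller than an element of $\DD$, then $\eps=2\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

The constant $\eps$ is known before the reduced REN is built. The dimensions, the contraction rate, and the stability margin enter it only through the singular values. It is also the same for all activations and all biases.

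\begin{remark}
Every projection of~\cite{shakib} is covered, once the bias is chosen as in~\eqref{eq:rom}. Indeed, for a given $V$, conditions~\eqref{eq:O} and~\eqref{eq:compat} are convex in $(O,\Gamma)$, and $(cP,c\Lambda)$ satisfies both. To aim for a small $\eps$, however, it is natural to compute $O$ first and to discard its small singular values.
\end{remark}

\begin{remark}\label{rem:odd}
The proof shows that~\eqref{eq:bound} remains true if $\NN$ is formed only from those retained neurons $j$ for which $a\mapsto\sigma(v_*^j+a)-\sigma(v_*^j)$ is not odd. For an odd $\sigma$ with $\beta=0$ and $u_*=0$, this gives the familiar constant $2\tau$.
\end{remark}

\subsection{Exactness of the bound}\label{sec:sharp}

The next theorem shows that each term in~\eqref{eq:eps} is needed, including the terms that come from retained neurons.

\begin{theorem}\label{thm:sharp}
Fix $n$, $q$, positive numbers $s_1,\dots,s_{n+q}$, a set $\II\subseteq\{1,\dots,n+q\}$, and $\delta>0$. There is a REN with $m=p=1$, ReLU activation, and $\beta=0$, together with diagonal matrices $P,\Lambda,O,\Gamma\succ0$, such that:
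\begin{enumerate}
\item Conditions~\eqref{eq:contr} and~\eqref{eq:rob} hold with $\bar\alpha=1$ and $(Q,S,R)=(-g,0,1)$ for some $g>0$. Conditions~\eqref{eq:C} and~\eqref{eq:O} hold with $\rho=1$.
\item State $i$ has singular value $s_i$, and neuron $j$ has singular value $s_{n+j}$.
\item Let the states and neurons indexed by $\II$ be discarded, with $u_*=0$. For zero initial states and $u_t\equiv1$,
\[
\lim_{T\to\infty}\frac{\|y-\hat y\|_T}{\|u\|_T}\ge\eps-\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

Hence $\eps$ is the smallest valid bound on the truncation error that depends only on the singular values and on $\II$. In particular, suppose that only states are discarded, and that a retained neuron has its singular value just below each element of $\DD$. Then $\eps$ is arbitrarily close to $4\tau$. The factor four is therefore optimal for every prescribed tail, already for the state-only reduction considered in~\cite{shakib}.

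Theorem~\ref{thm:sharp} is a worst-case statement about truncation. Its RENs may have a full matrix $D_{11}$ and a contraction rate close to one. It does not assert that a truncation is the best reduced model of its size.

\subsection{An algorithm for the state reduction of RENs}\label{sec:alg}

The method of~\cite{shakib} needs no semi-definite program, and this feature can be kept. Choose $c$ such that $(cP,c\Lambda)$ satisfies~\eqref{eq:O} strictly. For $0\preceq O\preceq cP$, define
\begin{align*}
\FF(O)&\coloneqq A^\top OA+C_2^\top C_2+L(O)^\top Z(O)^{-1}L(O),\\
L(O)&\coloneqq B_1^\top OA+c\Lambda C_1+D_{21}^\top C_2,\\
Z(O)&\coloneqq cY-B_1^\top OB_1-D_{21}^\top D_{21}.
\end{align*}
The choice of $c$ gives $Z(O)\succeq Z(cP)\succ0$.

\begin{algorithm}[t]
\caption{State reduction with a certified output error}\label{alg}
\textbf{Input:} a REN with certificate $(P,\Lambda)$, $u_*$, and $\hat n\le n$.
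\begin{algorithmic}[1]
\State Compute the equilibrium, $\rho$, and $c$.
\State Set $(O,\Gamma)\leftarrow(cP,c\Lambda)$.
\State Repeat $O\leftarrow\FF(O)$ any finite number of times.
\State Sort $s_1\ge\dots\ge s_n$, and let $V$ consist of independent eigenvectors of $\rho^2P^{-1}O$ for $s_1^2,\dots,s_{\hat n}^2$.
\State Form~\eqref{eq:W} and~\eqref{eq:rom} with $E=I_q$.
\end{algorithmic}
\textbf{Output:} the reduced REN and the bound $2\tau$.
\end{algorithm}

\begin{corollary}\label{cor:alg}
For any REN that satisfies Assumption~\ref{ass:slope} and has a certificate, and for any number of repetitions in Step~3, Algorithm~\ref{alg} returns a REN with the certificate of Theorem~\ref{thm:pres}. For $x_0=x_*$ and $\hat x_0=\hat x_*$, it satisfies~\eqref{eq:bound} with
\[
\eps=2\tau\le2(s_{\hat n+1}+\dots+s_n).
\]
\end{corollary}

\begin{proof}
With $u=0$ in~\eqref{eq:lin}, completing the square gives
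\[
x^\top\FF(O)x=\max_w\big\{|x^+|_O^2+2cw^\top\Lambda(v-w)+|y|^2\big\}.
\]
Thus $\FF$ is order-preserving, $\FF(O)\succeq0$, and $(O,c\Lambda)$ satisfies~\eqref{eq:O} if and only if $\FF(O)\preceq O$. Since $\FF(cP)\preceq cP$, induction shows that the iterates are non-increasing and that each satisfies~\eqref{eq:O}. Every neuron has singular value $\rho\sqrt c$. Since $O\preceq cP$, no state has a larger one. The claim follows from Theorem~\ref{thm:bound}.
\end{proof}

\begin{remark}
The choice $\Gamma=c\Lambda$ does not rank the neurons. To decide which neurons to remove, one can minimize $\sum_is_i^2=\rho^2\operatorname{trace}(P^{-1}O)+\rho^2\operatorname{trace}(\Lambda^{-1}\Gamma)$ subject to~\eqref{eq:O}, which is a semi-definite program. The singular values of states and neurons may then interlace, and the general form of Theorem~\ref{thm:bound} applies.
\end{remark}

\section{Numerical examples}\label{sec:example}

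The first example shows that the twice-the-tail bound already fails with one state, one neuron, and $D_{11}=0$. With $\theta=0.999$, consider
\begin{align*}
x_{t+1}&=0.96\,\theta x_t+w_t+0.28\,u_t,\\
w_t&=\max\{0,\,0.72\,u_t-0.96\,\theta x_t\},\\
y_t&=0.28\,\theta x_t-0.75\,w_t.
\end{align*}
Take $u_*=0$, $P=O=\rho=1$, $\Lambda=25/18$, and $\Gamma=25/32$. In~\eqref{eq:C}, the right-hand side minus the left-hand side is
\[
(1-\theta^2)x^2+\big(0.28\,\theta x+\tfrac43w-0.96\,u\big)^2.
\]
In~\eqref{eq:O}, this difference is $(1-\theta^2)x^2$. Hence both conditions hold, and so does~\eqref{eq:contr} with $\bar\alpha=1$. The singular values are $1$ for the state and $0.75$ for the neuron.

Discarding the state and retaining the neuron gives $2\tau=2$ and $\eps=3.5$. For $u_t\equiv1$, the full REN converges to $x=0.28/(1-0.96\,\theta)\approx6.836$. There the neuron is inactive and $y\approx1.912$. The reduced REN has $\hat w=0.72$ and $\hat y=-0.54$. The error gain is therefore at least $2.45$, which exceeds $2\tau$.

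The second example illustrates Definition~\ref{def:mark}. Let the states have singular values $5,\,0.4,\,0.3,\,0.1$, and let the neurons have singular values $2,\,0.35,\,0.2,\,0.05$. Discard the last three states, so that $2\tau=1.6$. The marked values are $0.4,\,0.35,\,0.3,\,0.2,\,0.1,\,0.05$, and $\eps=2.8$. The last three neurons are already marked, so they can be discarded as well without changing the bound. If the second neuron had the value $0.45$ instead, with all neurons retained, the marked values would be $0.4,\,0.3,\,0.1,\,0.05$, and $\eps=1.7$.

\section{CONCLUSIONS}\label{sec:concl}

The states and neurons of a certified REN can be truncated together, with the certificate preserved and with an a priori bound on the output error from equilibrium. The bound needs no symmetry of the activation. It lies between two and four times the tail of the singular values, and a parity rule gives its exact worst-case value. Its size for a given network depends on the learned certificate, and it has not been evaluated here on trained networks. Promoting small singular values during training, and finding the exact worst case for strictly lower-triangular $D_{11}$, are topics for further work.

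\section*{APPENDIX: Proofs of Theorems~\ref{thm:bound} and~\ref{thm:sharp}}

States and neurons are first brought into a common form. An auxiliary lemma then compares two truncations, and the proofs of the theorems follow.

\subsection{A common form for states and neurons}

Subtract from every signal of the full and the reduced REN its equilibrium value. By~\eqref{eq:rom}, this removes both bias vectors. In both networks, neuron $j$ now has the activation $\sigma_j(a)\coloneqq\sigma(v_*^j+a)-\sigma(v_*^j)$, which satisfies Assumption~\ref{ass:slope} and $\sigma_j(0)=0$.

By~\eqref{eq:compat}, there is a $P$-orthogonal basis of eigenvectors of $P^{-1}O$, each lying in $\col(V)$ or in $\ker W^\top$. Scale it so that, in this basis, $P=\rho^2I$ and $O=\diag(s_1^2,\dots,s_n^2)$. The projector $VW^\top$ then sets the discarded coordinates to zero.

Give state $i$ the index $i$ and neuron $j$ the index $n+j$. For $\II\subseteq\{1,\dots,n+q\}$, let $\Sigma_\II$ be the system given by~\eqref{eq:lin} at each time, $x_0=0$, and
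\[
x_{t+1}^i=\begin{cases}(x_t^+)^i,&i\notin\II,\\0,&i\in\II,\end{cases}\quad
w_t^j=\begin{cases}\sigma_j(v_t^j),&n+j\notin\II,\\0,&n+j\in\II.\end{cases}
\]
This is the truncation that discards $\II$, written in the variables $x=V\hat x$ and $w=E\hat w$. By Theorems~\ref{thm:lmi} and~\ref{thm:pres}, it has a unique solution for every input. The full REN is $\Sigma_\emptyset$.

Put $\kappa_j\coloneqq\sqrt{\Lambda_{jj}/2}\,/\rho$, and define $z,\xi\in\RR^{n+q}$ by
\begin{align*}
z^i&\coloneqq x^i,&z^{n+j}&\coloneqq\kappa_j(2w^j-v^j),\\
\xi^i&\coloneqq(x^+)^i,&\xi^{n+j}&\coloneqq\kappa_jv^j.
\end{align*}
The symmetric part of $\Lambda(2I-D_{11})$ is $\Lambda+Y/2\succ0$, so $2I-D_{11}$ is invertible. Hence $(x,w,u)\mapsto(z,u)$ is a linear bijection, and~\eqref{eq:lin} takes the form
\[
\xi=\mathsf Az+\mathsf Bu,\qquad y=\mathsf Cz+\mathsf Du,
\]
with matrices that do not depend on $\II$. Moreover,
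\[
(\xi^{n+j})^2-(z^{n+j})^2=2\rho^{-2}\Lambda_{jj}w^j(v^j-w^j).
\]
With $\Theta\coloneqq\diag(s_1^2,\dots,s_{n+q}^2)$, conditions~\eqref{eq:C} and~\eqref{eq:O} therefore state that, for all $z$ and $u$,
\begin{align}
|\mathsf Az+\mathsf Bu|^2&\le|z|^2+|u|^2,\label{eq:C2}\\
|\mathsf Az|_\Theta^2+|\mathsf Cz|^2&\le|z|_\Theta^2.\label{eq:O2}
\end{align}

In $\Sigma_\II$, the scalar sequences $z^i$ and $\xi^i$ are related by $z^i=\Phi_i(\xi^i)$, where $\Phi_i$ is
\begin{itemize}
\item the unit delay with zero initial value, for a retained state;
\item zero, for a discarded state;
\item the map $a\mapsto2\kappa_j\sigma_j(a/\kappa_j)-a$, for a retained neuron $j$;
\item the map $a\mapsto-a$, for a discarded neuron.
\end{itemize}
In every case, $\Phi_i(0)=0$ and $\Phi_i$ is non-expansive in $\|\cdot\|_T$. It is also odd, unless it belongs to a retained neuron whose $\sigma_j$ is not odd.

\subsection{Removing a pair of singular values}

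\begin{lemma}\label{lem:pair}
Let $a\ge b\ge0$ and $\II\subseteq\II'$. Suppose that $s_i\in\{a,b\}$ for all $i\in\II'\setminus\II$, and that the map $\Phi_i$ of $\Sigma_\II$ is odd whenever $b<s_i<a$. Then, for a common input $u$, the outputs $y$ of $\Sigma_\II$ and $\tilde y$ of $\Sigma_{\II'}$ satisfy
\[
\|y-\tilde y\|_T\le2(a+b)\|u\|_T.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, let $\Omega_\lambda\coloneqq\diag\big(s_i^2/(s_i^2+\lambda)\big)$. This is the parallel sum of $I$ and $\Theta/\lambda$: minimizing entry by entry shows that
\[
|z|_{\Omega_\lambda}^2=\min_{z_1+z_2=z}\big\{|z_1|^2+\lambda^{-1}|z_2|_\Theta^2\big\}.
\]
For a minimizing pair $(z_1,z_2)$, \eqref{eq:C2} and~\eqref{eq:O2} give
\begin{align*}
|\mathsf Az+\mathsf Bu|_{\Omega_\lambda}^2
&\le|\mathsf Az_1+\mathsf Bu|^2+\lambda^{-1}|\mathsf Az_2|_\Theta^2\\
&\le|z|_{\Omega_\lambda}^2+|u|^2.
\end{align*}
Letting $\lambda\downarrow ab$ yields
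\begin{equation}\label{eq:H}
|\mathsf Az+\mathsf Bu|_\Omega^2\le|z|_\Omega^2+|u|^2,
\end{equation}
where $\Omega=\diag(\omega_i)$, with $\omega_i=s_i^2/(s_i^2+ab)$ if $s_i>0$ and $\omega_i=0$ if $s_i=0$.

Let tildes denote the signals of $\Sigma_{\II'}$, and define
\[
d_i^\pm\coloneqq\|\xi^i\pm\tilde\xi^i\|_T^2-\|z^i\pm\tilde z^i\|_T^2.
\]
The difference of the two solutions has input zero, and their sum has input $2u$. Apply~\eqref{eq:O2} and~\eqref{eq:C2} to the difference and~\eqref{eq:H} to the sum. Summation over time gives
\begin{gather*}
\|y-\tilde y\|_T^2+\sum_is_i^2d_i^-\le0,\\
\sum_id_i^-\le0,\qquad\sum_i\omega_id_i^+\le4\|u\|_T^2.
\end{gather*}
Adding these with the weights $1$, $ab$, and $(a+b)^2$ gives
\begin{equation}\label{eq:sum}
\|y-\tilde y\|_T^2+\sum_ie_i\le4(a+b)^2\|u\|_T^2,
\end{equation}
where
\begin{align}
e_i&\coloneqq(s_i^2+ab)\,d_i^-+(a+b)^2\omega_id_i^+\label{eq:e1}\\
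&=\pi_id_i^-+(a+b)^2\omega_i(d_i^++d_i^-).\label{eq:e2}
\end{align}
Here, $\pi_i\coloneqq s_i^2+ab-(a+b)^2\omega_i$. Thus $\pi_i=ab$ if $s_i=0$, and otherwise
\[
\pi_i=\frac{(s_i^2-a^2)(s_i^2-b^2)}{s_i^2+ab}.
\]
By the parallelogram law,
\[
d_i^++d_i^-=2\big(\|\xi^i\|_T^2-\|z^i\|_T^2+\|\tilde\xi^i\|_T^2-\|\tilde z^i\|_T^2\big).
\]
This is non-negative, because the maps $\Phi_i$ of both systems are non-expansive and fix zero. There are three cases.
\begin{itemize}
\item If $s_i\in\{a,b\}$, then $\pi_i=0$, so $e_i\ge0$ by~\eqref{eq:e2}.
\item If $s_i\notin[b,a]$, then $\pi_i\ge0$. Both systems have the same $\Phi_i$, so $d_i^-\ge0$. Again $e_i\ge0$ by~\eqref{eq:e2}.
\item If $b<s_i<a$, both systems have the same odd $\Phi_i$. Then $d_i^-\ge0$, and $z^i+\tilde z^i=\Phi_i(\xi^i)-\Phi_i(-\tilde\xi^i)$ gives $d_i^+\ge0$. Hence $e_i\ge0$ by~\eqref{eq:e1}.
\end{itemize}
The lemma now follows from~\eqref{eq:sum}.
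\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
Suppose first that both RENs start at equilibrium. If $N$ is odd, put $\mu_{N+1}\coloneqq0$. Let $\II_0\coloneqq\emptyset$. For $1\le k\le\lceil N/2\rceil$, let $\II_k$ be the set of discarded indices $i$ with $s_i\ge\mu_{2k}$. Every element of $\DD$ is marked. Hence the last of these sets consists of all discarded indices, and $s_i\in\{\mu_{2k-1},\mu_{2k}\}$ for $i\in\II_k\setminus\II_{k-1}$.

No element of $\DD\cup\NN$ lies strictly between $\mu_{2k}$ and $\mu_{2k-1}$. Indeed, such an element would be unmarked, although exactly $2k-1$ elements have been marked when it is visited. An index with $\mu_{2k}<s_i<\mu_{2k-1}$ therefore belongs to a retained state or, in the setting of Remark~\ref{rem:odd}, to a retained neuron with odd $\sigma_j$. Its map $\Phi_i$ is odd. So Lemma~\ref{lem:pair} applies to $\II_{k-1}\subseteq\II_k$ with $(a,b)=(\mu_{2k-1},\mu_{2k})$. The triangle inequality over $k$ gives~\eqref{eq:bound}.

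For other initial states, apply~\eqref{eq:O} to the difference between two solutions of the full REN with a common input. The term containing $\Gamma$ is non-negative, so
\[
|\Delta x_{t+1}|_O^2-|\Delta x_t|_O^2\le-|\Delta y_t|^2,
\]
and $\|\Delta y\|_T\le|\Delta x_0|_O$. The same holds for the reduced REN with $\Delta x=V\Delta\hat x$, because its discarded neurons have $\Delta w^j=0$, and the coordinate projector $VW^\top$ does not increase $|\cdot|_O$. Comparing each REN with its own solution from equilibrium completes the proof of item~1).

For item~2), $\eps\ge2\tau$ because all of $\DD$ is marked. Each $\mu_{2k-1}$ is marked after an even number of marks, so it belongs to $\DD$. Together with $\mu_{2k}\le\mu_{2k-1}$, this gives $\eps\le4\sum_k\mu_{2k-1}\le4\tau$. Finally, if no element of $\NN$ is smaller than an element of $\DD$, then all of $\NN\setminus\DD$ is visited before the first mark. In that case only $\DD$ is marked, and $\eps=2\tau$.
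\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
If $\II=\emptyset$, then $\eps=0$, and $K=0$ with the matrices~\eqref{eq:certs} below and $h=1$ is an example. Assume therefore that $N\ge1$.

\emph{Step 1: a Cauchy system.}
Let $M\coloneqq\diag(\mu_1,\dots,\mu_N)$ and $G_{kl}\coloneqq1/(\mu_k+\mu_l)$. Then
\begin{equation}\label{eq:lyap}
MG+GM=\one\one^\top.
\end{equation}
Also $G\succ0$, since it is the Gram matrix of the functions $e^{-\mu_kt}$ on $[0,\infty)$. Consider the partial fraction expansion
\begin{gather*}
1-\prod_{l=1}^N\frac{\lambda-\mu_l}{\lambda+\mu_l}=\sum_{k=1}^N\frac{\zeta_0^k}{\lambda+\mu_k},\\
\zeta_0^k=2\mu_k\prod_{l\ne k}\frac{\mu_k+\mu_l}{\mu_k-\mu_l}.
\end{gather*}
Setting $\lambda=\mu_1,\dots,\mu_N$ gives $G\zeta_0=\one$. Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives $\one^\top\zeta_0=2\sum_k\mu_k=\eps$. The sign of $\zeta_0^k$ is $(-1)^{k-1}$. By continuity, there is an $\eta\in(0,1)$ such that $\zeta_\eta\coloneqq(1-\eta)(G+\eta I)^{-1}\one$ satisfies
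\begin{equation}\label{eq:signs}
\one^\top\zeta_\eta\ge\eps-\delta,\qquad(-1)^{k-1}\zeta_\eta^k>0\ \text{ for all }k.
\end{equation}

\emph{Step 2: the REN.}
For each $k$, select an index $i_k$ with $s_{i_k}=\mu_k$. If $\mu_k\in\DD$, take $i_k\in\II$. Otherwise, take a retained neuron. In the latter case $k$ is even, by Definition~\ref{def:mark}. Define $\zeta\in\RR^N$ by $\zeta^k\coloneqq x^i$ if $i_k=i\le n$, and by $\zeta^k\coloneqq(-1)^{k-1}w^j$ if $i_k=n+j$. Put
\[
r\coloneqq-(G+\eta I)\zeta+(1-\eta)\one u.
\]
For $h>0$, define the linear map $K$ by $y=\one^\top\zeta$ and
\begin{align*}
(x^+)^i&=x^i+hr^k&&\text{if }i_k=i\le n,\\
v^j&=w^j+(-1)^{k-1}r^k&&\text{if }i_k=n+j.
\end{align*}
States and neurons that are not selected have $(x^+)^i=0$ and $v^j=0$. Take $\rho=1$ and
\begin{equation}\label{eq:certs}
\begin{aligned}
P_{ii}&=1/(hs_i),&\Lambda_{jj}&=1/s_{n+j},\\
O_{ii}&=s_i/h,&\Gamma_{jj}&=s_{n+j}.
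\end{aligned}
\end{equation}
These diagonal matrices give the singular values in item~2).

\emph{Step 3: the certificates.}
The variables that are not selected contribute separate negative definite terms to $\LL_{P,\Lambda}$ and $\LL_{O,\Gamma}$. The selected variables contribute at most
\[
2\zeta^\top M^{-1}r+h|r|_{M^{-1}}^2\quad\text{and}\quad2\zeta^\top Mr+h|r|_M^2,
\]
respectively. By~\eqref{eq:lyap},
\begin{align*}
2\zeta^\top M^{-1}r-u^2={}&-\big(\one^\top M^{-1}\zeta-(1-\eta)u\big)^2\\
&-2\eta|\zeta|_{M^{-1}}^2-\eta(2-\eta)u^2,
\end{align*}
which is negative definite in $(\zeta,u)$. For $u=0$, it also follows that $2\zeta^\top Mr+y^2=-2\eta|\zeta|_M^2$, which is negative definite in $\zeta$. The map $(\zeta,u)\mapsto r$ does not depend on $h$. Hence~\eqref{eq:C} and~\eqref{eq:O} hold strictly for small $h$, and such an $h$ is fixed. The strict form of~\eqref{eq:C} implies~\eqref{eq:contr} with $\bar\alpha=1$, and it implies~\eqref{eq:rob} with $(Q,S,R)=(-g,0,1)$ for small $g>0$. This proves item~1).

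\emph{Step 4: the error.}
Let $u_t\equiv1$. Put $\zeta=\zeta_\eta$, and set the variables that are not selected to zero. Then $r=0$, so $x^+=x$ and $v=w$. By~\eqref{eq:signs}, all entries of $w$ are non-negative, so $w=\sigma(v)$. This is therefore an equilibrium of the full REN. Applying~\eqref{eq:O} to the difference from this equilibrium shows that $y_t-\one^\top\zeta_\eta$ is square-summable. Thus $y_t\to\one^\top\zeta_\eta$.

In the reduced REN, put $\hat x=0$ and $\hat w=0$. Then $\zeta=0$ and $r=(1-\eta)\one$. No retained state is selected, so $\hat x$ stays at zero. A retained neuron that is not selected has $v^j=0$. A retained neuron that is selected has an even $k$, so $v^j=-(1-\eta)<0$. In both cases $\sigma(v^j)=0$. Hence $\hat x\equiv0$, $\hat w\equiv0$ is a solution, and it is the only one from $\hat x_0=0$ by well-posedness. Therefore $\hat y\equiv0$, and item~3) follows from~\eqref{eq:signs}.
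\end{proof}

\end{document}
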